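\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}
\newcommand{\wl}{\mathrm{wl}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\TNS}{\mathcal S_d(G,\chi)}
\newcommand{\ket}[1]{|#1\rangle}

\title{Learning complexity is necessary for tensor network tomography: network coding, tight exponents, and a dichotomy}
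\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Caro, McHugh and Strelchuk showed that a tensor network state on a known $n$-vertex graph $G$, with physical dimension $d$ and bond dimension $\chi$, can be learned in time polynomial in $n$ and $d^{\lc}$. Here $\lc=\lc_{d,\chi}(G)$ is a graph parameter they call learning complexity. They asked for the optimal graph-dependent exponent.

We prove converses that hold on every graph. First, for bond dimension $n^{\Theta(1)}$, polynomial-size learners exist if and only if $d^{\lc}$ is polynomial, assuming a quantum-secure local pseudorandom generator of polynomial stretch. Second, we show unconditionally that, for large enough bond dimension, the optimal exponent of statistical query learners is $\Theta(\lc)$. The lower bound allows exponentially many adaptive queries, each acting jointly on polynomially many copies. It has no logarithmic loss, because we replace entanglement rerouting by linear network coding and then turn the resulting code into an unbalanced expander by local postselection. Finally, we determine the copy complexity of computationally unbounded learners up to a factor $O(n\log n)$ when $d$ and $\chi$ are powers of two. It is governed by a different, local parameter, which can be far smaller than the learning complexity.
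\end{abstract}

\section{Introduction}

A tensor network (TN) describes a many-body state by placing one small tensor at each vertex of a graph. The graph largely decides what can be done with the description. Contraction is efficient on bounded-degree graphs of small treewidth~\cite{MS08}, and tomography is efficient on paths~\cite{Cra10}.

Caro, McHugh and Strelchuk~\cite{CMS26} extended tomography to arbitrary known graphs. Their learner assembles the vertex set along a tree of subsets and disentangles each subset in turn. The cost of the best schedule defines the \emph{learning complexity} $\lc_{d,\chi}(G)$, and the learner uses $\operatorname{poly}(n)\,d^{\lc_{d,\chi}(G)}$ copies.

This parameter comes from the analysis of one algorithm, so it need not say anything about the problem itself. Another method might learn states on some graphs where every disentangling schedule is expensive. Lower bounds and the optimal graph-dependent exponent were left open in~\cite[Section~1.4 and Question~1.9]{CMS26}. Single hard graphs are easy to find, since a clique with $\chi\ge d$ represents all states. The real task is to find hard states on \emph{every} graph of large learning complexity, including sparse graphs whose states have very few parameters.

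\subsection{Overview of results}

We write $\TNS$ for the pure $n$-qudit states with a TN representation on $G$ of bond dimension at most $\chi$, and abbreviate $\lc=\lc_{d,\chi}(G)$. Logarithms are binary. All our lower bounds hold for constant accuracy and for improper learners.

\paragraph{A dichotomy for efficient tomography.}
Our first result identifies the graph families on which efficient tomography is possible.

\begin{theorem}[Dichotomy (informal)]\label{inf:dichotomy}
Assume that there is a quantum-secure pseudorandom generator of constant locality and polynomial stretch. Consider any family of graphs, with $2\le d\le n^{O(1)}$ and $\chi=n^{\Theta(1)}$. Then $\TNS$ has polynomial-size learners if and only if $d^{\lc}=n^{O(1)}$.
\end{theorem}

In this regime, whenever any algorithm is efficient, the disentangling learner is efficient too. The formal statement is Theorem~\ref{thm:dichotomy}. A coarser statement holds for every $d,\chi\ge2$: assuming subexponentially secure pseudorandom functions, quasi-polynomial-size learners exist if and only if $d^{\lc}$ is quasi-polynomial (Theorem~\ref{thm:allchi}).

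\paragraph{The optimal exponent.}
A statistical query learner adaptively chooses observables and receives their expectation values up to some tolerance. Its computation is unrestricted. The learner of~\cite{CMS26} can be run in this model with $O(nd^{2\lc})$ queries of tolerance $\Omega(d^{-2\lc}/n)$. Our main technical result matches this exponent on every graph, without assumptions.

\begin{theorem}[Tight exponent (informal)]\label{inf:sq}
There are constants $c,C>0$ with the following property. Let $G$ be any graph, and suppose that $\chi\ge n^C$ or $d^{\lc}\le\chi^{\log\chi}$. Suppose also that $R=\min\{\chi,d^{\lc}\}$ is at least $C$. Then learning $\TNS$ from statistical queries of tolerance $d^{-c\lc}$ takes at least $d^{\,c\lc\cdot R^c}$ queries, even if each query acts jointly on $R^c$ copies.
\end{theorem}

This is proved as Theorem~\ref{thm:sq}. It covers every fixed graph as $d$ and $\chi$ grow, and every family of qubit networks with a large enough polynomial bond dimension. For $\chi=d$ and bounded degree, the exponent is $\Theta(\tw(G))$.

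\paragraph{Unbounded computation.}
Without a restriction on the learner, the answer is different. Define the \emph{local capacity}
\begin{equation}\label{eq:D}
 D=D_{d,\chi}(G)=\max_{v\in V}\ \min_{X\ni v}\ d^{|X|}\chi^{|\cut(X)|}.
\end{equation}

\begin{theorem}[Copy complexity (informal)]\label{inf:stat}
If $d$ and $\chi$ are powers of two, the optimal copy complexity of learning $\TNS$ lies between $\Omega(D)$ and $O(Dn\log 2n)$.
\end{theorem}

See Theorem~\ref{thm:stat}. For example, on a cubic expander with $\chi=d$ large, $O(d^4n\log n)$ copies determine the state, while statistical query learners pay $d^{\Theta(n)}$.

\subsection{Technical overview}

\paragraph{An obstruction to good schedules.}
We regard each qudit as $\lfloor\log d\rfloor$ qubits and each edge as a link of capacity $\lfloor\log\chi\rfloor$. A set of qubits is well-linked if the capacity of every cut is at least the number of those qubits on its smaller side. We show that the largest well-linked set has size $\Theta(\lc\cdot\log d)$. Grouping its qubits gives $k=\Theta(\lc\cdot\log d/\log\chi)$ terminals, any two equally large subsets of which can be linked with congestion three.

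\paragraph{Network coding in place of rerouting.}
The natural next step is to reroute a hard network on $k$ nodes through $G$. This prescribes which terminals must be paired, and can cost a factor $\log k$ in congestion, for instance on a bounded-degree expander. Instead, we let every vertex of $G$ apply a generic linear map to the symbols it receives. With constant congestion, the contraction is then the uniform superposition over a code of length $k$, constant rate and large distance. We do not control which code this is.

\paragraph{From any code to an expander.}
We next keep only the codewords whose $j$th symbol lies in a random set $A_j$, for every $j$. This postselection is local, so it costs no bond dimension. We prove that, for \emph{any} code with the above parameters, the surviving words form an unbalanced expander. Random local signs therefore produce highly independent signs on $\chi^{\Omega(k)}$ basis states. Almost all of the resulting states give nearly the same answer to any given query.

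\paragraph{Hardness for general learners.}
For Theorem~\ref{inf:dichotomy}, we compose a local generator with itself. This gives a pseudorandom function on a domain of any prescribed polynomial size, evaluated by a constant number of table lookups. A tensor can store a whole table. Given enough terminals, the lookups can be wired together in $G$ with a congestion that does not depend on their number.

\subsection{Related work}

\paragraph{Tensor network tomography.}
The algorithms of~\cite{Cra10,CMS26} have been followed by proper agnostic learners on paths and trees~\cite{CC26} and by results on learning the tree itself~\cite{Coh26}. Pseudorandom states~\cite{JLS18,BS19} are a standard source of hardness for tomography~\cite{Aar24,Zha24}. They have been built from tensor networks with pseudorandom tensors~\cite{CFI24}, and from Bell-pair networks with superlogarithmically many qubits per party~\cite{Gen26}. In Theorem~\ref{inf:dichotomy}, every tensor may have polynomial size, so the hardness has to come from the graph. We know of no earlier lower bound that matches learning complexity on all graphs. The upper bound in Theorem~\ref{inf:stat} is a version of the familiar parameter-counting argument.

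\paragraph{Lower bounds for every graph.}
Our statements are modelled on Grohe's dichotomy for constraint satisfaction~\cite{Gro07} and on Marx's quantitative version~\cite{Mar10}, whose routing argument gives the exponent $\tw/\log\tw$. We use the well-linked sets of Oum and Seymour~\cite{OS06}. Grouping terminals along a spanning tree is a standard routing technique~\cite{CKS05}.

\paragraph{Codes, independence and local generators.}
The determinant argument in Lemma~\ref{lem:code} follows Koetter and M\'edard~\cite{KM03}; see~\cite{DL23} for codes obtained from superconcentrators. Its sum over cuts resembles calculations for random tensor networks~\cite{Hay16}. Deriving independence from expansion is due to Siegel~\cite{Sie04}. Other random operations on codes, such as puncturing and sampling codewords independently, are studied in~\cite{RW15,LP20}. We need an operation that a network can perform locally. Statistical queries go back to Kearns~\cite{Kea98}, with quantum versions in~\cite{AGY20,AHS23,Nie23}. Local generators were used for hardness of classical learning in~\cite{AR16,DV21}.

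\subsection{Discussion and outlook}

Two gaps remain. The first concerns the model. The exponent $\Theta(\lc)$ is established for statistical query learners. For general efficient learners we obtain the dichotomy, but not a linear exponent. The signs used for Theorem~\ref{inf:sq} are parities of a seed, so that ensemble does not resist Gaussian elimination.

\begin{question}
Does a standard cryptographic assumption imply that efficient learners need $d^{\Omega(\lc)}$ copies on every graph?
\end{question}

The second concerns small bond dimension. Our network code needs a large field, and for constant $\chi$ Theorem~\ref{thm:allchi} loses a polynomial in the exponent.

\begin{question}
Is the statistical query exponent $\Theta(\lc)$ on every graph when $d=\chi=2$?
\end{question}

\section{Definitions and notation}

\subsection{Graph parameters and tensor networks}

Throughout, $G=(V,E)$ has $n$ vertices and $d,\chi\ge2$. For $X\subseteq V$, the set $\cut(X)$ consists of the edges with exactly one end in $X$.

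\begin{definition}[Learning complexity~\cite{CMS26}]
A learning sequence is a rooted tree whose nodes $i$ carry disjoint, possibly empty sets $F_i$ covering $V$. The union $S_i$ of the sets in the subtree at $i$ must be nonempty. With $q_i=\lceil|\cut(S_i)|\log_d\chi\rceil$, the cost of node $i$ is
\[
 |F_i|+q_i+\sum_{j\text{ child of }i}q_j .
\]
The learning complexity $\lc$ is the minimum, over learning sequences, of the largest cost of a node.
\end{definition}

We put
\[
 \Lambda=\lc\cdot\log d,\qquad a=\lfloor\log d\rfloor,\qquad b=\lfloor\log\chi\rfloor .
\]
The first $2^a$ basis states of each qudit are identified with $a$ bits, which we call \emph{slots}. Let $\Omega(X)=X\times[a]$ be the set of slots at $X$, and let $\Omega=\Omega(V)$.

We specify networks as follows. Each edge carries at most $b$ bits. Each vertex has a complex weight depending on its slots and on the bits of its edges. The amplitude of a basis state is the sum, over all values of the edge bits, of the product of the weights. If the resulting vector is nonzero, its normalisation belongs to $\TNS$. To \emph{send} a string along a walk means to reserve room for it at each traversal of an edge and to enforce equality of consecutive copies. Unused slots are set to zero.

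Given $M$ basis states and signs $s\in\{\pm1\}^M$ indexed by them, the corresponding \emph{phase state} is
\[
 \ket{\psi_s}=M^{-1/2}\sum_x s_x\ket x .
\]

\subsection{Learning models}

A \emph{learner} for $\TNS$ may depend arbitrarily on $G$, $d$ and $\chi$. For every $\psi\in\TNS$, it must output, with probability at least $2/3$, a classical description of a state $\hat\rho$ with $\langle\psi|\hat\rho|\psi\rangle\ge3/4$. Trace norm error at most $1/2$ implies this guarantee.

The \emph{size} of a learner is the number of gates and wires in its quantum circuit. When we bound size, we require a \emph{checkable} output format. This means that, from the output and the list of nonzero amplitudes of a state $\phi$, a polynomial-time quantum algorithm can estimate $\langle\phi|\hat\rho|\phi\rangle$ to within $1/10$ with probability $0.99$. Malformed outputs denote a fixed state. Preparation circuits, as produced in~\cite{CMS26}, are checkable by the swap test. Matrix product states, tree tensor networks, explicit vectors and networks on a fixed graph are also checkable.

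A \emph{$t$-copy statistical query of tolerance $\tau$} is a Hermitian operator $O$ on $t$ copies, with $\|O\|\le1$. The answer may be any number within $\tau$ of $\langle\psi|^{\otimes t}O\ket\psi^{\otimes t}$. A statistical query learner has only this access to $\psi$ and must succeed for all valid answers.

\section{Well-linked sets and learning complexity}

\subsection{A dual description of learning complexity}

\begin{definition}
A set $W\subseteq\Omega$ is well-linked if, for every $X\subseteq V$,
\[
 b\,|\cut(X)|\ge\min\{|W\cap\Omega(X)|,\ |W\setminus\Omega(X)|\}.
\]
We write $\wl$ for the largest size of a well-linked set.
\end{definition}

The slots of one vertex are well-linked, so $\wl\ge a\ge1$. Every well-linked set lies in a single connected component.

We use the following result of Oum and Seymour~\cite[Section~5]{OS06}. Let $f:2^\Omega\to\mathbb Z$ be symmetric and submodular, with $f(\emptyset)=0$ and $f\le1$ on singletons. Suppose that no set $W$ of size $h$ satisfies $f(A)\ge\min\{|W\cap A|,|W\setminus A|\}$ for all $A$. Then $f$ has branch-width at most $h$. That is, there is a rooted binary tree with leaf set $\Omega$ such that the set $A_i$ of leaves below any node $i$ has $f(A_i)\le h$.

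\begin{theorem}[Duality]\label{thm:duality}
For all $G$, $d$ and $\chi$, we have $\wl/2\le\Lambda\le18\,\wl$.
\end{theorem}

\begin{proof}
Let $W$ be a largest well-linked set. In an optimal learning sequence, take a lowest node $i$ such that $\Omega(S_i)$ contains more than half of $W$. Applying well-linkedness to its children gives
\[
 |W|/2<a|F_i|+\sum_{j\text{ child of }i}b\,|\cut(S_j)|\le\Lambda .
\]

For the other inequality, define
\[
 g(A,X)=b\,|\cut(X)|+|A\mathbin\triangle\Omega(X)|,\qquad f(A)=\min_{X\subseteq V}g(A,X).
\]
The function $g$ is the cut function of the graph in which edges of $G$ have capacity $b$ and each slot is attached to its vertex by a unit edge. Hence $f$ is symmetric and submodular, vanishes on $\emptyset$, and is at most one on singletons. Since $f(\Omega(X))\le b|\cut(X)|$, the result quoted above applies with $h=\wl+1$. Fix the tree it provides.

By submodularity, $g(A,\cdot)$ has a unique inclusion-minimal minimiser $X_A$. Suppose that $A\subseteq A'$ and that $Y$ minimises $g(A',\cdot)$. Then
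\[
 g(A,X_A\cap Y)+g(A',X_A\cup Y)\le g(A,X_A)+g(A',Y),
\]
so $X_A\cap Y$ minimises $g(A,\cdot)$, and $X_A\subseteq Y$. In particular, $X_A\subseteq X_{A'}$. If instead $A$ and $A'$ are disjoint, then $V\setminus X_{A'}$ is a minimiser for $\Omega\setminus A'\supseteq A$, so $X_A$ and $X_{A'}$ are disjoint. Also $X_\Omega=V$.

Put $S_i=X_{A_i}$, and obtain $F_i$ from $S_i$ by removing the sets of its children. After deleting the nodes with $S_i=\emptyset$, this is a learning sequence. Consider a node $i$ with children $j,j'$ in the original tree. Each slot at $F_i$ belongs to $\Omega(S_i)\setminus A_i$, to $A_j\setminus\Omega(S_j)$, or to $A_{j'}\setminus\Omega(S_{j'})$. Thus
\[
 a|F_i|+b\sum_{u\in\{i,j,j'\}}|\cut(S_u)|\le f(A_i)+f(A_j)+f(A_{j'})\le3(\wl+1).
\]
At a leaf, $a|F_i|+b|\cut(S_i)|\le f(A_i)+1\le2$. Finally, $\log d\le2a$ and $\log\chi\le2b$, and each cost involves at most three ceilings. Therefore $\Lambda\le6(\wl+1)+6a\le18\,\wl$.
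\end{proof}

\begin{remark}[Treewidth]
Give node $i$ of a learning sequence the bag consisting of $F_i$ and the ends of all edges in the cuts of $i$ and its children. This is a tree decomposition, so $\tw(G)+1\le2\lc$ when $\chi\ge d$. With~\cite[Theorem~1.6]{CMS26}, this gives $\lc=\Theta(\tw(G))$ for $\chi=d$ on connected bounded-degree graphs with $n\ge2$.
\end{remark}

\subsection{Terminals}

We now group slots into registers whose size matches the capacity of an edge.

\begin{lemma}[Terminals]\label{lem:terminals}
Suppose that $\wl\ge kb$. There is a walk using each edge at most twice, divided into consecutive segments $P_1,\dots,P_k$, together with disjoint sets $W_1,\dots,W_k$ of $b$ slots each, such that $W_j$ lies on $P_j$. Let $t_j$ be the first vertex of $P_j$, and let $\kappa(X)=|\{j:t_j\in X\}|$. Then:
\begin{enumerate}
\item $3|\cut(X)|\ge\min\{\kappa(X),k-\kappa(X)\}$ for every $X\subseteq V$.
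\item For all $I,J\subseteq[k]$ with $|I|=|J|$, there are $|I|$ paths linking $(t_i)_{i\in I}$ to $(t_j)_{j\in J}$ in some order, which use each edge at most three times in total.
\end{enumerate}
Terminals may coincide, and segments and paths may have length zero.
\end{lemma}

\begin{proof}
Take a well-linked set $W$ with $|W|\ge kb$, and walk around a spanning tree of its component. List the slots of $W$ in the order in which their vertices are first visited. Let $W_j$ be the $j$th block of $b$ slots in the list. Start $P_j$ at the first visit to the vertex of the first slot of $W_j$, and let $P_k$ run to the end of the walk.

Let $h=\min\{\kappa(X),k-\kappa(X)\}$. At most $2|\cut(X)|$ segments cross the cut. Hence each side contains at least $h-2|\cut(X)|$ whole blocks. Well-linkedness gives $b|\cut(X)|\ge b(h-2|\cut(X)|)$, which is the first claim.

For the second, put a unit supply at $t_i$ for each $i\in I$ and a unit demand at $t_j$ for each $j\in J$. The net supply of $X$ is at most $\kappa(X)$. It equals the net demand of $V\setminus X$, so it is also at most $k-\kappa(X)$. The integral max-flow min-cut theorem, with capacity three on each edge, gives the paths.
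\end{proof}

\section{Tight lower bounds from network coding}

In this section, $K=2^{16}$, and $k=Km$ for a positive integer $m$. The field $\F$ has $Q=2^\lambda$ elements, where $\lambda=\lfloor b/10\rfloor$. We assume that $\chi$, and hence $Q$, exceeds a sufficiently large absolute constant.

\subsection{A code on every graph}

\begin{lemma}[Network code]\label{lem:code}
Suppose that $\wl\ge kb$, and that $Q>2^k$ or $Q\ge6|E|$. Then there is a code $\mathcal C\subseteq\F^k$ with the following properties.
\begin{enumerate}
\item $|\mathcal C|\ge Q^m$, and distinct codewords agree in fewer than $2m$ positions.
\item For all functions $\varphi_1,\dots,\varphi_k:\F\to\mathbb C$, the vector
\begin{equation}\label{eq:codestate}
 \sum_{x\in\mathcal C}\ \prod_{j=1}^k\varphi_j(x_j)\,\ket x
\end{equation}
has a TN representation on $G$ with bond dimension at most $\chi$. Here $x_j$ is written in $\lambda$ slots of $W_j$.
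\end{enumerate}
\end{lemma}

\begin{proof}
Take the terminals of Lemma~\ref{lem:terminals} and work in their component, so that we may assume $G$ is connected. Replace each edge by four \emph{internal} arcs in each direction. Add a \emph{source} arc entering $t_i$ for each $i\le m$, and a \emph{sink} arc leaving $t_j$ for each $j\le k$.

At each vertex $v$, we will choose an $\F$-linear map $L_v$ from the symbols on entering arcs to the symbols on leaving arcs. A \emph{solution} is an assignment of symbols to all arcs that obeys every $L_v$. There are $m$ more unknowns than equations, so the solutions form a space of dimension at least $m$. Call a nonzero solution \emph{bad} if at least $2m$ of its sink symbols vanish.

Suppose that no solution is bad. Then a solution is determined by its sink symbols $x\in\F^k$, and these form a code satisfying the first claim. To realise~\eqref{eq:codestate}, let each edge carry the symbols of its eight arcs. Each vertex enforces $L_v$, sums over its own source and sink symbols, and contributes $\varphi_j(x_j)$ for each of its sinks. Send $x_j$ along $P_j$ and write it in $W_j$. Every edge carries at most $8\lambda+2\lambda\le b$ bits. It remains to choose the maps.

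\emph{The case $Q>2^k$.} Fix $J\subseteq[k]$ with $|J|=m$. The equations for the internal arcs, together with $x_j=0$ for $j\in J$, form a square homogeneous system in the internal and source symbols. Its determinant is a polynomial in the entries of the maps $L_v$, of degree at most one in each entry.

This polynomial is nonzero. Indeed, Lemma~\ref{lem:terminals} gives arc-disjoint paths from the sources to the sinks in $J$. If the maps forward symbols along these paths and output zero elsewhere, the system has only the zero solution. The product of the determinants over all $J$ has degree at most $2^k<Q$ in each entry, so it is nonzero for some choice of entries in $\F$. For that choice, every nonzero solution has fewer than $m$ vanishing sink symbols.

\emph{The case $Q\ge6|E|$.} Choose the maps independently and uniformly. The \emph{support} of a nonzero solution is the nonempty set $X$ of vertices that receive a nonzero symbol. Let $e(X)$ count the internal arcs with both ends in $X$, let $m(X)$ count the sources entering $X$, and put $z=|\cut(X)|$.

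In a solution with support $X$, all other internal and source arcs carry zero. There are thus at most $Q^{e(X)+m(X)}$ candidate assignments to internal and source arcs. For each candidate, the symbols output by the vertices of $X$ are independent and uniform. They agree with the candidate on the $e(X)+4z$ internal arcs leaving these vertices with probability $Q^{-e(X)-4z}$. Hence the expected number of solutions with support $X$ is at most $Q^{m(X)-4z}$.

If $\kappa(X)\le k/2$, then $m(X)\le\kappa(X)\le3z$, and this expectation is at most $Q^{-z}$. Otherwise, at most $3z$ sinks lie outside $X$. A bad solution then has at least $2m-3z$ vanishing sinks in $X$. This is an independent event of probability at most $2^kQ^{3z-2m}$. The expected number of bad solutions with support $X$ is therefore at most
\[
 2^kQ^{-m-z}=(2^K/Q)^mQ^{-z}\le Q^{-z}/4 .
\]
In a connected graph, each edge set is the cut of at most two vertex sets. Summing over $X$, the expected number of bad solutions is at most
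\[
 \frac14+2\sum_{z\ge1}(|E|/Q)^z\le\frac14+\frac25<1 .\qedhere
\]
\end{proof}

\subsection{Expansion from local postselection}

For $S\subseteq\F^k$, let $\Gamma(S)=\{(j,x_j):x\in S,\ j\in[k]\}$. Distance alone only guarantees expansion for sets of constant size. The next lemma extends this to sets of size $Q^{\Omega(1)}$ while keeping constant rate. It does not use linearity.

\begin{lemma}[Random restriction]\label{lem:restriction}
Let $\mathcal C\subseteq\F^k$ have at least $Q^m$ words, any two of which agree in fewer than $2m$ positions. There are $A_1,\dots,A_k\subseteq\F$ such that $\mathcal D=\mathcal C\cap(A_1\times\dots\times A_k)$ has at least $Q^{m/3}$ words and
\[
 |\Gamma(S)|>k|S|/2\qquad\text{for all nonempty }S\subseteq\mathcal D\text{ with }|S|\le Q^{1/64}.
\]
\end{lemma}

\begin{proof}
Any $2m$ coordinates determine a codeword, so $|\mathcal C|\le Q^{2m}$. Call $S\subseteq\mathcal C$ an \emph{obstruction} if it is an inclusion-minimal nonempty set with $|\Gamma(S)|\le k|S|/2$. We count obstructions and then show that no small one survives.

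Let $S$ be an obstruction of size $h$. Then $h\ge2$, and minimality gives
\begin{equation}\label{eq:minimal}
 |\Gamma(S)|\ge|\Gamma(S\setminus\{x\})|>k(h-1)/2\qquad(x\in S).
\end{equation}
It follows that $|\Gamma(S)|-|\Gamma(S\setminus\{x\})|<k/2$. So in more than $k/2$ positions, $x$ agrees with some other member of $S$. Each other member accounts for fewer than $2m$ positions, and hence $h>K/4$.

We claim that there is $B\subseteq S$ with $|B|\le h/32$ such that every $x\in S\setminus B$ has $(j,x_j)\in\Gamma(B)$ for at least $2m$ positions $j$. Put each member of $S$ into a set $B_0$ independently with probability $1/64$. Fix $x$, and assign each of its shared positions to one other member that agrees with it there. Let $Z$ count the positions assigned to members of $B_0$. This is a sum of independent variables in $[0,2m]$, so
\[
 \E Z\ge k/128=512m,\qquad \operatorname{Var}Z\le2m\,\E Z .
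\]
Chebyshev's inequality gives $\Pr[Z<2m]\le8m/\E Z\le1/64$. Form $B$ by adding to $B_0$ every $x$ with $Z<2m$. Then $\E|B|\le h/32$, which proves the claim.

Enlarge $B$ to size $\lfloor h/32\rfloor$. We can specify $S$ by listing $B$ and then giving, for each remaining word, $2m$ positions and the members of $B$ from which to copy them. For $h\le Q^{1/64}$ and large $Q$, the number of obstructions of size $h$ is thus at most
\[
 Q^{2mh/32}\left(\binom{k}{2m}h^{2m}\right)^{h}\le Q^{mh/16}\,(eKh/2)^{2mh}\le Q^{mh/8}.
\]

Now put each symbol into each $A_j$ independently with probability $p=Q^{-1/(2K)}$, so that $p^k=Q^{-m/2}$. By~\eqref{eq:minimal}, a given obstruction of size $h$ lies in $\mathcal D$ with probability at most $Q^{-m(h-1)/4}\le Q^{-3mh/16}$. Let $\mathcal B$ be the event that some obstruction of size at most $Q^{1/64}$ lies in $\mathcal D$. Then
\[
 \Pr[\mathcal B]\le\sum_{h>K/4}Q^{-mh/16}\le Q^{-2m}.
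\]
Consequently,
\[
 \E\big[|\mathcal D|\,\mathbf 1_{\mathcal B^c}\big]\ge|\mathcal C|p^k-|\mathcal C|\Pr[\mathcal B]\ge Q^{m/2}-1\ge Q^{m/3}.
\]
Some outcome outside $\mathcal B$ has the required size.
\end{proof}

\begin{proposition}[Independent phases]\label{prop:independent}
Under the hypotheses of Lemma~\ref{lem:code}, there is a distribution of phase states in $\TNS$, on a fixed set of $M\ge Q^{m/3}$ basis states, whose signs are uniform and $\lfloor Q^{1/64}\rfloor$-wise independent.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:restriction} to the code of Lemma~\ref{lem:code}. Let $\varphi_j$ vanish outside $A_j$ and take independent uniform values in $\{\pm1\}$ on $A_j$. Then~\eqref{eq:codestate} is proportional to a phase state on $\mathcal D$, with $s_x=\prod_j\varphi_j(x_j)$.

Let $S\subseteq\mathcal D$ be nonempty with $|S|\le Q^{1/64}$. Since $|\Gamma(S)|>k|S|/2$, some pair $(j,x_j)$ belongs to exactly one member of $S$. Hence $\E\prod_{x\in S}s_x=0$, which is the stated independence.
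\end{proof}

\subsection{Statistical query bounds}

\begin{lemma}\label{lem:sq}
Suppose that $\TNS$ supports a distribution of phase states, on $M$ fixed basis states, with uniform $r$-wise independent signs. Let $t\ge1$ and let $p\ge2$ be even, with $2tp\le r$ and $160pt^4\le M^{1/4}$. Then every learner using $t$-copy statistical queries of tolerance $M^{-1/4}$ makes more than $M^{p/8}/4$ queries.
\end{lemma}

\begin{proof}
Fix a query $O$, and put $F(\phi)=\langle\phi|^{\otimes t}O\ket\phi^{\otimes t}$ for $\phi\in\mathbb R^M$. This is the diagonal of a $2t$-linear form of norm at most one. On the unit ball, its gradient therefore has norm at most $2t$, and its second derivative in any unit direction is at most $4t^2$ in absolute value.

Let $s^x$ be $s$ with the sign at $x$ flipped. This moves $\psi_s$ by $2/\sqrt M$ along one axis, through the unit ball. Taylor's theorem gives
\[
 \sum_x\big(F(\psi_s)-F(\psi_{s^x})\big)^2
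 \le\sum_x\left(\frac{2|\partial_xF(\psi_s)|}{\sqrt M}+\frac{8t^2}{M}\right)^2
 \le\frac{160t^4}{M}=:v .
\]
Let $\bar F$ be the mean of $F(\psi_s)$ under fully independent signs. Concentration on the hypercube~\cite[Theorem~5.3]{BLM13} turns the last bound into $\Pr[|F(\psi_s)-\bar F|>u]\le2e^{-u^2/v}$. Integrating,
\[
 \E(F(\psi_s)-\bar F)^p\le2(p/2)!\,v^{p/2}\le(pv)^{p/2}.
\]
The left side is the mean of a polynomial of degree at most $2tp\le r$ in the signs. It therefore has the same value under the given distribution. Under that distribution,
\[
 \Pr\big[|F(\psi_s)-\bar F|>M^{-1/4}\big]\le\big(160pt^4/\sqrt M\big)^{p/2}\le M^{-p/8}.
\]

Let the oracle answer $\bar F$ whenever that answer is valid. Fix the random choices of a learner making at most $M^{p/8}/4$ queries. The run in which every answer is $\bar F$ has a fixed list of queries and a fixed output $\hat\rho$. The actual run differs from it with probability at most $1/4$. Pairwise independence gives $\E\langle\psi_s|\hat\rho|\psi_s\rangle\le1/M$. The average success probability is thus at most $1/4+4/(3M)<2/3$.
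\end{proof}

\begin{theorem}[Tight exponent: formal statement of Theorem~\ref{inf:sq}]\label{thm:sq}
The class $\TNS$ can be learned with $O(n4^\Lambda)$ single-copy statistical queries of tolerance $\Omega(4^{-\Lambda}/n)$.

Conversely, there are absolute constants $c,C>0$ such that the following holds. Put $R=\min\{\chi,2^\Lambda\}$, and
\[
 \Lambda^*=\begin{cases}\Lambda&\text{if }\chi\ge n^C,\\ \min\{\Lambda,\log^2\chi\}&\text{otherwise.}\end{cases}
\]
If $R\ge C$, then every learner whose queries act on at most $R^c$ copies and have tolerance $2^{-c\Lambda^*}$ makes at least $2^{c\Lambda^*R^c}$ queries.
\end{theorem}

\begin{proof}
The direct learner of~\cite[Section~4.5]{CMS26} is correct whenever it receives positive semidefinite estimates, with trace norm error at most a small constant times $1/n$, of $O(n)$ adaptively chosen matrices. Each matrix has dimension at most $2^\Lambda$ and is a partial trace of $B\ket\psi\langle\psi|B^\dagger$ for a known contraction $B$. The real and imaginary parts of each entry are statistical queries. We estimate all entries and take a nearest positive semidefinite matrix in trace norm, which at most doubles the error. This proves the upper bound.

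For the lower bound, we find an absolute constant $c_1>0$ and a distribution as in Lemma~\ref{lem:sq} with
\begin{equation}\label{eq:params}
 M\ge2^{c_1\Lambda^*},\qquad M\ge R^{c_1},\qquad r\ge R^{c_1}.
\end{equation}

First suppose that $\wl<Kb$. Put $h=\min\{\wl,b\}$, so that $h\ge\Lambda/(18K)$ by Theorem~\ref{thm:duality}. One vertex can store any state of $h$ qubits and broadcast its basis label over a spanning tree of a component that has at least $h$ slots. Thus we may take $M=2^h$ and fully independent signs.

Now suppose that $\wl\ge Kb$. If $\chi\ge n^C$, take $m=\lfloor\wl/(Kb)\rfloor$. Then $Q\ge6|E|$ for large $C$. Otherwise, take $m=\min\{\lfloor\wl/(Kb)\rfloor,\lfloor(\lambda-1)/K\rfloor\}$, so that $Q>2^k$. In both cases $m\ge1$, and $m\lambda=\Omega(\Lambda^*)$ by Theorem~\ref{thm:duality}. Proposition~\ref{prop:independent} gives~\eqref{eq:params}.

Set $c=c_1/40$, $t=\lfloor R^c\rfloor$ and $p=16\lceil R^c\rceil$. For large $C$, the hypotheses of Lemma~\ref{lem:sq} hold. Finally, $2^{-c\Lambda^*}\ge M^{-1/4}$ and $M^{p/8}/4\ge2^{c\Lambda^*R^c}$.
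\end{proof}

\section{Tomography with arbitrary measurements}

We now let the learner process its copies in any way.

\subsection{Auxiliary lemmas on phase states}

\begin{lemma}\label{lem:phase}
Let $s\in\{\pm1\}^M$ be uniform. A procedure given $t\le M/100$ copies of $\psi_s$ outputs a description of a state $\hat\rho$ with $\langle\psi_s|\hat\rho|\psi_s\rangle\ge1/2$ with probability at most $\sqrt2\,e^{-M/16}$.
\end{lemma}

\begin{proof}
Fix $\hat\rho$. Diagonalising the real part of its restriction to the $M$ basis states gives
\[
 M\langle\psi_s|\hat\rho|\psi_s\rangle=\sum_ip_i(u_i\cdot s)^2,
\]
where the $u_i$ are real unit vectors, $p_i\ge0$ and $\sum_ip_i\le1$. Comparison with Gaussian moments gives $\E e^{(u_i\cdot s)^2/4}\le\sqrt2$. By convexity and Markov's inequality, $\hat\rho$ has fidelity at least $1/2$ with at most a fraction $\sqrt2e^{-M/8}$ of the states $\psi_s$.

All the states $\psi_s^{\otimes t}$ lie in a symmetric subspace whose projector $\Pi$ satisfies
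\[
 \tr\Pi=\binom{M+t-1}{t}\le(101e)^{M/100}\le e^{M/16}.
\]
A measurement outcome with effect $B$ has probability at most $\tr(\Pi B)$ on each of them. Summing over outcomes bounds the success probability by $\sqrt2e^{-M/8}\tr\Pi$.
\end{proof}

\begin{lemma}[Learners give distinguishers]\label{lem:distinguish}
Let $M$ be sufficiently large, and let $\nu$ be a distribution on $\{\pm1\}^M$ whose phase states lie in $\TNS$. A learner of size $T$, with checkable output and using at most $M/100$ copies, yields a quantum circuit of size $\operatorname{poly}(T,M)$ that distinguishes $\nu$ from uniform with advantage at least $1/2$.
\end{lemma}

\begin{proof}
Given $s$, prepare the required copies of $\psi_s$ with total error at most $0.01$ and run the learner. Estimate the fidelity of its output with $\psi_s$, and accept if the estimate is at least $5/8$. Under $\nu$, this accepts with probability at least $2/3-0.02$. Under the uniform distribution, Lemma~\ref{lem:phase} bounds the acceptance probability by $0.02+\sqrt2e^{-M/16}$.
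\end{proof}

\subsection{Computationally unbounded learners}

Define
\[
 \mu=\max_{v\in V}\min_{X\ni v}\big(a|X|+b|\cut(X)|\big).
\]
With $D$ as in~\eqref{eq:D}, we have $\sqrt D\le2^\mu\le D$, and $2^\mu=D$ when $d$ and $\chi$ are powers of two.

\begin{theorem}[Copy complexity: formal statement of Theorem~\ref{inf:stat}]\label{thm:stat}
Every learner for $\TNS$ uses $\Omega(2^\mu)$ copies. There is a learner using $O(Dn\log2n)$ copies.
\end{theorem}

\begin{proof}
Let $v$ attain the maximum defining $\mu$. By max-flow min-cut, there are paths from $v$ to $\mu$ distinct slots that use each edge at most $b$ times. Store an arbitrary $\mu$-qubit state at $v$ and send one bit of its basis label along each path. The lower bound follows from Lemma~\ref{lem:phase} with $M=2^\mu$.

For the upper bound, put $h(X)=|X|\log d+|\cut(X)|\log\chi$. By definition, $V$ is covered by sets with $h(X)\le\log D$. Since
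\[
 h(X\setminus Y)+h(Y\setminus X)\le h(X)+h(Y),
\]
the intersection of two overlapping sets can be removed from one of them without increasing its value. Repeating this gives a partition into at most $n$ such sets. Contracting each part shows that every state in the class is a fixed multilinear function of at most $n$ tensors, each with at most $D$ entries. Counting monomials, the $t$th tensor powers of these states span a space of dimension at most
\[
 H=\binom{t+D}{D}^n\le\big(e(1+t/D)\big)^{nD}.
\]
For a suitable $t=\Theta(Dn\log2n)$, we have $0.9^tH\le1/2$ and $\log H=O(Dn\log2n)$.

Take any $N$ states in the class with pairwise fidelity at most $0.9$. The Gram matrix of their $t$th tensor powers has trace $N$ and squared Frobenius norm at most $N+0.9^tN^2$. Its rank is therefore at least $N/(1+0.9^tN)$, which forces $N\le2H$. A maximal such collection contains a state of fidelity above $0.9$ with the unknown state. Classical shadows~\cite{HKP20} estimate the fidelities with $N$ given pure states to within $0.05$, with probability $2/3$, from $O(\log2N)$ copies. We output the state with the largest estimate.
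\end{proof}

\subsection{The dichotomy at polynomial bond dimension}

\begin{assumption}[Local generators]\label{ass:local}
There are a constant $\ell$ and maps $\mathsf G_N:\{0,1\}^N\to\{0,1\}^{N^2}$, with each output bit depending on at most $\ell$ input bits, such that polynomial-size quantum circuits have negligible advantage in distinguishing $\mathsf G_N$ of a uniform seed from a uniform string.
\end{assumption}

Any stretch $N^{1+\Omega(1)}$ gives this by a constant number of compositions. Such generators are a well-studied assumption in cryptography~\cite{App13,JLS21}, with Goldreich's construction~\cite{Gol00} as the main candidate. We need security against quantum circuits, but no particular generator.

A \emph{word circuit} is an acyclic circuit whose wires carry $\lambda$-bit words and whose gates compute arbitrary functions. Each gate, including the input and output gates, has at most three incident wires.

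\begin{lemma}[Embedding word circuits]\label{lem:word}
Let $f:(\{0,1\}^\lambda)^j\to\{0,1\}$ be computed by a word circuit with $g$ gates and $L$ wires. Suppose that $L$ divides $\lambda$, that $11\lambda\le b$, and that $\wl\ge gLb$. Then the phase state with signs $(-1)^{f(x)}$ lies in $\TNS$. The slots holding $x$ do not depend on the functions computed by the gates.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:terminals} with $k=gL$. Give each gate $L$ consecutive terminals and place it at the first. Split the word on each wire into $L$ pieces of $\lambda/L$ bits. Send the pieces along the walk to the $L$ terminals of the sending gate, one to each. Then send them along the linking paths of Lemma~\ref{lem:terminals} to the terminals of the receiving gate, and collect them along the walk. Each input gate also writes its word in the block of slots of its first terminal.

Different gates use different segments of the walk. These transfers therefore place at most $4\lambda$ bits on each traversal of an edge, and at most $8\lambda$ bits on each edge. The linking paths of one wire add at most $3\lambda/L$ bits to an edge, and there are $L$ wires. The total is at most $11\lambda$.

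Each gate enforces its function, and the output gate contributes the sign. Every input $x$ has exactly one consistent assignment to the edges, and its weight is $(-1)^{f(x)}$.
\end{proof}

\begin{theorem}[Dichotomy: formal statement of Theorem~\ref{inf:dichotomy}]\label{thm:dichotomy}
Suppose that Assumption~\ref{ass:local} holds. For every integer $A\ge1$, there is a constant $A'$ with the following property. Along any sequence of triples $(G,d,\chi)$ with $\chi\to\infty$ and $d^{\lc}\ge\chi^{A'}$, learners of size $\chi^{O(1)}$ with checkable output eventually use more than $\chi^A$ copies.

Consequently, for any family with $d\le n^{O(1)}$ and $\chi=n^{\Theta(1)}$, polynomial-size learners with checkable output exist if and only if $d^{\lc}=n^{O(1)}$.
\end{theorem}

\begin{proof}
Put $j=25A$ and $N=2^\lambda$, where $\lambda$ is chosen below. We use the tree construction of Goldreich, Goldwasser and Micali~\cite{GGM86}, with arity $N$. View the output of $\mathsf G_N$ as $N$ blocks of $N$ bits. Let $\sigma_\emptyset\in\{0,1\}^N$ be uniform, and let $\sigma_{x_1\dots x_i}$ be block $x_i$ of $\mathsf G_N(\sigma_{x_1\dots x_{i-1}})$. Define $f(x_1,\dots,x_j)$ to be the first bit of $\sigma_{x_1\dots x_j}$. There are polynomially many applications of $\mathsf G_N$. Replacing them one at a time, from the root down, by uniform strings shows that the truth table of $f$ is pseudorandom against quantum circuits of size $N^{O(1)}$.

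Once $\lambda\ge2^\ell$, the function $f$ has a word circuit whose wiring depends only on $j$ and $\ell$. To compute bit $u$ of $\sigma_{x_1\dots x_i}$, use the two words $(x_i,u)$ to look up the $\ell$ relevant addresses and the truth table of the relevant predicate. Recursively compute the bits of $\sigma_{x_1\dots x_{i-1}}$ at those addresses, pack them into a word, and apply the predicate. For $i=0$, a single gate looks up a bit of $\sigma_\emptyset$. Copy gates provide the fan-out.

Let this circuit have $g$ gates and $L$ wires, and set $A'=18gL$. Theorem~\ref{thm:duality} gives $\wl\ge gLb$. Let $\lambda$ be the largest multiple of $L$ with $11\lambda\le b$. For large $\chi$, we have $\lambda\ge b/12$, and so
\[
 N\ge\chi^{1/24},\qquad M:=N^j\ge100\chi^A.
\]
By Lemma~\ref{lem:word}, the phase state of $f$ lies in $\TNS$ for every seed. A learner of size $\chi^{O(1)}$ using at most $\chi^A$ copies would give, by Lemma~\ref{lem:distinguish}, a distinguisher of size $N^{O(1)}$ with advantage $1/2$. This can happen only finitely often.

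For the last statement, suppose that $d^{\lc}$ is not polynomially bounded. Then $\Lambda/\log\chi\to\infty$ along a subsequence, and the first part excludes every polynomial size bound. If $d^{\lc}$ is polynomially bounded, use the learner of~\cite[Theorem~1.6]{CMS26} with an optimal learning sequence.
\end{proof}

\subsection{Arbitrary bond dimension}

When $\chi$ is small, an edge cannot carry the address of a large table. We use a grid minor instead, which is available unless the local capacity is already large.

\begin{lemma}\label{lem:tw}
We have $\wl\le(\tw(G)+1)\mu$.
\end{lemma}

\begin{proof}
Let $W$ be well-linked. By the standard separator property of tree decompositions, there is a set $Y$ of at most $\tw(G)+1$ vertices such that each component of $G-Y$ holds at most half of $W$. For each $v\in Y$, choose $X_v\ni v$ with $a|X_v|+b|\cut(X_v)|\le\mu$, and let $X$ be the union of these sets.

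Each component $Z$ of $G-X$ holds at most half of $W$, so it holds at most $b|\cut(Z)|$ slots of $W$. The cuts of these components partition $\cut(X)$. Hence $|W|\le a|X|+b|\cut(X)|\le|Y|\mu$.
\end{proof}

\begin{assumption}[Subexponential security]\label{ass:prf}
For some $\beta>0$, there is a polynomial-time pseudorandom function with $N$-bit keys and inputs that is secure against quantum circuits of size $2^{N^\beta}$ making classical queries.
\end{assumption}

\begin{theorem}[All dimensions]\label{thm:allchi}
Under Assumption~\ref{ass:prf}, there is $\alpha>0$ such that, for all $G$ and $d,\chi\ge2$ with $\Lambda$ sufficiently large, every learner with checkable output has size at least $2^{\Lambda^\alpha}$. Hence a family has learners of size $2^{(\log n)^{O(1)}}$ if and only if $d^{\lc}=2^{(\log n)^{O(1)}}$.
\end{theorem}

\begin{proof}
If $\mu\ge\sqrt{\wl}$, the bound follows from Theorems~\ref{thm:duality} and~\ref{thm:stat}. Otherwise, Lemma~\ref{lem:tw} gives $\tw(G)\ge\sqrt{\wl}-1$. By the polynomial grid-minor theorem~\cite{CC16}, $G$ has an $h\times h$ grid minor with $h=\Lambda^{\Omega(1)}$.

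With polynomial overhead, any Boolean circuit can be made planar and of maximum degree three, using copy gates and the usual three-XOR crossover. A planar graph on $g$ vertices is a minor of an $O(g)\times O(g)$ grid~\cite{RST94}, and a minor of maximum degree three is a topological minor. Thus every circuit of size $h^{\gamma}$, for a small constant $\gamma>0$, can be placed in $G$ with its gates at distinct vertices and its wires on internally disjoint paths. Let the input gates write their bits in their own qudits, and let the output gate contribute a sign. This represents the phase state of the circuit with one bit per edge.

Apply this to the pseudorandom function, with key length $N=h^{\Omega(1)}$ and the key bits as constant gates. Fix all but $j=\lfloor N^{\beta/2}\rfloor$ of its inputs to zero. By Lemma~\ref{lem:distinguish}, a learner of size at most $2^j/100$ would distinguish the resulting truth table from uniform with size $2^{O(j)}\le2^{N^\beta}$, contrary to the assumption. Since $j=\Lambda^{\Omega(1)}$, the lower bound follows. The converse direction of the last statement is again~\cite[Theorem~1.6]{CMS26}.
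\end{proof}

\end{document}
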